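\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\boldsymbol{\omega}}
\newcommand{\rs}{\tilde\rho_{L,\phi}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Direct Proof of Certified Robustness\\ for Smooth Encoding Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum classifier can be protected against perturbations of its classical input by dephasing the state after every encoding layer. Saxena, Wollschl\"ager, Franco, Lorenz and G\"unnemann showed that the resulting state is an average of noiseless states over independent shifts of the input, and that the trace distance between two such states is at most the total variation distance between the shifted noise distributions. We give a shorter, self-contained proof of both statements. The first follows by comparing the coefficients of two finite sums. The second follows from the scalar triangle inequality in an eigenbasis. The argument treats all layers at once and involves no optimization over measurements, encodings or classifiers.
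\end{abstract}

\section{Introduction}

Quantum Machine Learning (QML) models process classical data by writing it into a quantum state, which is then transformed and measured. As with classical models, a small and deliberately chosen change of the input can alter the prediction \cite{ldd}. A robustness certificate rules this out within a given radius. In classical machine learning, randomized smoothing obtains such certificates by averaging the model over noisy copies of its input \cite{cohen}.

Saxena et al.\ \cite{source} carry out this averaging inside the quantum circuit, with one noise channel per encoding layer. Their main result \cite[Theorem~3]{source} identifies the noisy state as an average of noiseless states, and bounds how far it moves when the input changes. They prove the identity for one layer and extend it by induction. They obtain the bound by relaxing an optimization problem until it can be solved.

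We show that each half is a single direct computation. An encoding gate multiplies every matrix entry by a phase, and the noise channel multiplies the same entry by the mean of a random phase. The noiseless and noisy circuits therefore expand into finite sums with the same matrix coefficients, which gives the identity. The bound then needs only the fact that the diagonal entries of a state are nonnegative and sum to one.

\noindent This note contributes the following:
\begin{itemize}
\item We prove both parts of \cite[Theorem~3]{source} from the definitions, for arbitrary depth, dimension, spectra, initial state and noise distribution.
\item We derive the Gaussian certificate of \cite[Corollary~2]{source}, with the same constants, without quoting a smoothing theorem.
\end{itemize}

\section{Background}

\noindent\textbf{Notations and Definitions:} All matrices are complex and of one fixed finite size.
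\begin{itemize}
\item A \emph{state} is a positive semi-definite matrix of trace $1$. A \emph{channel} is a completely positive, trace-preserving linear map. $X^H$ is the conjugate transpose of $X$.
\item $\delta\sim\phi$ means that the real random variable $\delta$ has characteristic function $\phi(\omega)=\E[e^{i\omega\delta}]$. For independent $\delta_1,\dots,\delta_L\sim\phi$, the mean of a product factorizes:
\begin{equation}\label{eq:indep}
\E\prod_{l=1}^L e^{i\omega_l\delta_l}=\prod_{l=1}^L\phi(\omega_l).
\end{equation}
\item For Hermitian $X$, $\|X\|_1$ is the sum of the absolute values of its eigenvalues. The \emph{trace distance} is $d(\rho,\rho'):=\frac12\|\rho-\rho'\|_1$. The factor $\frac12$ is discussed in Section~\ref{sec:remarks}.
\item $\Phi$ is the standard Gaussian distribution function.
\end{itemize}

\medskip
\noindent\textbf{Sequential Encoding Schemes:} Following \cite{schuld,source}, fix a state $\rho_0$, unitaries $W^{(1)},\dots,W^{(L)}$, and encoding gates
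\[
U_l(z):=\operatorname{diag}\big(e^{-i\lambda^{(l)}_j z}\big)_j,\qquad \lambda^{(l)}_j\in\R .
\]
On input $z\in\R$, layer $l$ acts as the linear map
\[
\mathcal T_l(z):X\mapsto U_l(z)W^{(l)}XW^{(l)H}U_l(z)^H .
\]
We write composition of such maps as a product. If each layer receives its own input, the circuit prepares the state
\[
\sigma_L(\bz):=\mathcal T_L(z_L)\cdots\mathcal T_1(z_1)\,\rho_0,\qquad \bz\in\R^L .
\]
The sequential encoding of $x\in\R$ is $\sigma_L(x,\dots,x)$. The case $L=1$ is called a parallel encoding.

\medskip
\noindent\textbf{Quantum Classifiers:} A binary classifier consists of a channel $\mathcal E$ and a matrix $0\preceq\Pi\preceq\mathbb I$. It gives an encoded state $\rho$ the score $\Tr(\Pi\,\mathcal E(\rho))\in[0,1]$, and predicts class $1$ when the score exceeds $\frac12$.

\section{Related Works}

Du et al.\ \cite{du} and Huang et al.\ \cite{huang} certify quantum classifiers by adding depolarizing noise and random rotations, respectively, while Weber et al.\ \cite{weber} use quantum hypothesis testing. These certificates concern perturbations of the quantum state. Tecot et al.\ \cite{tecot} apply randomized smoothing to the circuit parameters. The theorem treated here concerns the classical input and is due to Saxena et al.\ \cite{source}. Theirs is the only written proof of it that we know.

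The ideas in our proof have clear precedents. Schuld et al.\ \cite{schuld} expand an encoding circuit in frequencies given by eigenvalue differences, and Fontana et al.\ \cite{fontana} develop such expansions for channels in order to study noise. Closest to our first step, Bagaev et al.\ \cite{bagaev} and Lu et al.\ \cite{lu} use the fact that dephasing along the axis of a Pauli rotation rescales the Fourier coefficients. The correspondence between Gaussian angle fluctuations and dephasing-type channels appears in Gentini et al.\ \cite[Appendix~D]{gentini} and Ito et al.\ \cite{ito}.

Our second step is the usual triangle inequality for the trace norm, written out for a signed mixture of states. For finite mixtures, its conclusion is also a case of the strong convexity of the trace distance, which Nielsen and Chuang derive from the characterization of that distance by an optimal measurement \cite[Theorem~9.3]{nc}. We claim none of these ingredients as new. Our contribution is the short route through them, and no cited result is assumed in the proofs.

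\section{Methods}

\subsection{Smoothing All Layers at Once}

We recall the construction of \cite{source}, and then state the main theorem and its Gaussian case. The proofs are in the appendix.

\begin{definition}[Smooth Sequential Encoding \cite{source}]\label{def:smooth}
Let $\phi$ be the characteristic function of a distribution on $\R$. The noise after layer $l$ acts entrywise by
\[
\mathcal E^l_\phi(X)_{jk}:=\phi\big(\lambda^{(l)}_k-\lambda^{(l)}_j\big)\,X_{jk},
\]
and the smooth encoding of $x\in\R$ is
\[
\rs(x):=\mathcal E^L_\phi\,\mathcal T_L(x)\cdots\mathcal E^1_\phi\,\mathcal T_1(x)\,\rho_0 .
\]
\end{definition}

\begin{theorem}[{Smooth Sequential Encoding \cite[Theorem~3]{source}}]\label{th:main}
Let $\rs$ be as in Definition~\ref{def:smooth}, and let $x,y\in\R$.
\begin{enumerate}[label=(\alph*)]
\item For independent $\delta_1,\dots,\delta_L\sim\phi$,
\[
\rs(x)=\E\big[\sigma_L(x+\delta_1,\dots,x+\delta_L)\big].
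\]
\item Suppose that the noise has a density $f_\phi$, and put $p_x(\bz):=\prod_{l=1}^L f_\phi(z_l-x)$. Then
\[
d\big(\rs(x),\rs(y)\big)\le\int_{\R^L}\max(p_x-p_y,0)\,d\bz .
\]
\end{enumerate}
\end{theorem}

For Gaussian noise, the integral has a closed form and the average in (a) yields a certified radius.

\begin{corollary}[{Gaussian Smoothing \cite[Corollary~2]{source}}]\label{cor:gauss}
Let the noise be $\mathcal N(0,s^2)$ with $s>0$, and let $F(x):=\Tr(\Pi\,\mathcal E(\rs(x)))$ be the score of a classifier.
\begin{enumerate}[label=(\alph*)]
\item For all $x,y\in\R$,
\[
d\big(\rs(x),\rs(y)\big)\le 2\Phi\Big(\frac{\sqrt L\,|x-y|}{2s}\Big)-1 .
\]
\item If $F(x)\ge f_0>\frac12$ and $|x-y|<\frac{s}{\sqrt L}\Phi^{-1}(f_0)$, then $F(y)>\frac12$.
\end{enumerate}
\end{corollary}

\subsection{Additional Remarks}\label{sec:remarks}

\paragraph{Comparison with the earlier proof}
For part (a), \cite{source} proves a one-layer averaging identity, inducts on the depth, and merges nested matrix-valued expectations by Fubini's theorem. We multiply out a finite product and apply the scalar identity \eqref{eq:indep} once. For part (b), \cite{source} maximizes over all state-valued encodings, expresses the trace distance as a semi-definite program, relaxes to all $[0,1]$-valued functions, and identifies the maximizer. We replace these four steps by one use of $|\int h|\le\int|h|$. Quoting strong convexity instead would move the optimization over measurements into the cited theorem, and would still require passing from sums to integrals.

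The earlier proof is itself elementary, so the gain lies in the number of steps and tools. We do not count the complete positivity and Kraus computations of \cite{source} as savings, since they concern the implementation of the noise and are not needed for the theorem.

\paragraph{What the proof uses}
Beyond elementary properties of sums and integrals, the proof of Theorem~\ref{th:main} uses two facts. One is the diagonalization of Hermitian matrices, which already underlies the definition of $d$. The other is \eqref{eq:indep}, which any proof of (a) must also establish. To see this, take $L$ qubits in the state $|+\rangle^{\otimes L}$, set $W^{(l)}=\mathbb I$, and let layer $l$ apply $\operatorname{diag}(1,e^{-i\omega_l z})$ to qubit $l$. At $x=0$, the $(0\cdots0,\,1\cdots1)$ entry of (a) is \eqref{eq:indep} multiplied by $2^{-L}$.

\paragraph{Generality}
The noise need not be centered or have finite variance. Taking $L=1$ gives the bound for parallel encodings \cite[Theorem~2]{source}. The proof also applies when each layer has its own noise distribution and reads its own coordinate of a multidimensional input, with $p_x$ the joint density of the noisy layer inputs. Conjugation by $W^{(l)}$ may be replaced by any fixed channel.

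\paragraph{Normalization}
The notation list of \cite{source} omits the factor $\frac12$ from the trace distance. The proof there uses $\max_{0\preceq P\preceq\mathbb I}\Tr(P(\rho-\rho'))$, which equals our $d(\rho,\rho')$, so we prove the same inequality. Without the factor, (b) would be false. Take one qubit with $L=1$, $W^{(1)}=\mathbb I$, $\rho_0=|+\rangle\langle+|$, $\lambda^{(1)}=(0,1)$ and standard Gaussian noise. The difference of the smooth encodings of $0$ and $\pi$ has eigenvalues $\pm e^{-1/2}$. Its trace norm is $2e^{-1/2}>1$, whereas the integral in (b) is at most $1$.

\section{Conclusion}

The robustness theorem for smooth sequential encodings reduces to two scalar facts. Means of independent phases multiply, and the absolute value of an integral is at most the integral of the absolute value. Applied to the frequency expansion of the circuit and to an eigenbasis, respectively, they give the full theorem, with parallel encodings as a special case.

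\appendix

\begin{proof}[\textbf{Proof of Theorem~\ref{th:main}}]
(a) Call $\omega=\lambda^{(l)}_k-\lambda^{(l)}_j$ the frequency of the entry $(j,k)$ in layer $l$. Conjugation by $U_l(z)$ multiplies this entry by $e^{i\omega z}$, and $\mathcal E^l_\phi$ multiplies it by $\phi(\omega)$. Let $\mathcal P_{l,\omega}$ be the linear map that conjugates by $W^{(l)}$ and then sets all entries of frequency other than $\omega$ to zero. Then, with finite sums,
\[
\mathcal T_l(z)=\sum_\omega e^{i\omega z}\mathcal P_{l,\omega},\quad
\mathcal E^l_\phi\mathcal T_l(z)=\sum_\omega \phi(\omega)e^{i\omega z}\mathcal P_{l,\omega}.
\]
Multiplying out the $L$ layers produces the same matrices $C_{\bw}:=\mathcal P_{L,\omega_L}\cdots\mathcal P_{1,\omega_1}\rho_0$ with and without noise. Hence, by \eqref{eq:indep},
\begin{align*}
&\E\big[\sigma_L(x+\delta_1,\dots,x+\delta_L)\big]
=\sum_{\bw}C_{\bw}\,\E\prod_l e^{i\omega_l(x+\delta_l)}\\
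&\qquad=\sum_{\bw}C_{\bw}\prod_l\phi(\omega_l)e^{i\omega_l x}
=\rs(x).
\end{align*}

(b) Put $q:=p_x-p_y$. By (a), the difference $\Delta:=\rs(x)-\rs(y)$ equals $\int q\,\sigma_L\,d\bz$. It is Hermitian, so it has an orthonormal eigenbasis $(v_k)$. Since $\sigma_L(\bz)$ is a state, the numbers $v_k^H\sigma_L(\bz)v_k$ are nonnegative and sum to $1$. Therefore
\begin{align*}
\|\Delta\|_1=\sum_k\big|v_k^H\Delta v_k\big|
&\le\int|q|\sum_k v_k^H\sigma_Lv_k\,d\bz\\
&=\int|q|\,d\bz=2\int\max(q,0)\,d\bz,
\end{align*}
where the last equality holds because $\int q\,d\bz=0$.
\end{proof}

The remaining proof is the Neyman--Pearson argument of Cohen et al.\ \cite{cohen}, applied to a score in $[0,1]$ (see also \cite{salman}). We include it so that the certificate is self-contained.

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:gauss}}]
Both claims are trivial for $x=y$. Otherwise, set
\[
r:=\frac{\sqrt L\,|x-y|}{s},\qquad
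u(\bz):=\frac{\operatorname{sgn}(y-x)}{s\sqrt L}\sum_l(z_l-x).
\]
Then $p_y=e^{ru-r^2/2}p_x$. The variable $u$ has distribution $\mathcal N(0,1)$ under $p_x$ and $\mathcal N(r,1)$ under $p_y$.

(a) We have $p_x\ge p_y$ exactly when $u\le r/2$. The integral in Theorem~\ref{th:main}(b) is thus $\Phi(r/2)-\Phi(-r/2)=2\Phi(r/2)-1$.

(b) Let $g(\bz):=\Tr(\Pi\,\mathcal E(\sigma_L(\bz)))\in[0,1]$. Theorem~\ref{th:main}(a) gives $F(x)=\int g\,p_x\,d\bz$, and likewise for $y$. Choose $t$ with $r<t<\Phi^{-1}(f_0)$, let $h$ be the indicator of $\{u\le t\}$, and put $c:=e^{rt-r^2/2}$. The functions $g-h$ and $p_y-c\,p_x$ are both nonpositive on $\{u\le t\}$ and both nonnegative elsewhere. Integrating their product gives
\[
F(y)-\Phi(t-r)\ \ge\ c\,\big(F(x)-\Phi(t)\big)\ \ge\ 0 .
\]
Hence $F(y)\ge\Phi(t-r)>\frac12$.
\end{proof}

\end{document}
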